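\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Optimal Error Exponents for $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best exponential rate at which any consistent procedure can estimate $k$-means cluster centers. The data may lie in any Polish metric space admitting a weak convergence, such as a Riemannian manifold, a uniformly convex Banach space, or the Wasserstein space. The answer is a full large deviations principle in which centers can escape to infinity. Its rate function is a relative entropy plus an explicit price of escape, which is read off from the elbow curve and a weak tail exponent of the data. A sieved version of $k$-means attains this rate. Ordinary $k$-means attains it if and only if the weak and strong tail exponents agree. They agree in Euclidean space and for Gaussian measures, but in Hilbert space ordinary $k$-means can fail with polynomial probability while the optimal failure probability is exponentially small. We also settle a conjecture of Jaffe in sharp form: for $k\ge2$, ordinary $k$-means is exponentially consistent if and only if the loss has some finite exponential moment.
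\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $Y_1,Y_2,\ldots$ be independent samples from a distribution $\mu$ on a metric space $(\X,d)$, and fix $p\ge1$. The method of $k$-means summarizes the first $n$ samples by a solution of
\begin{equation}\label{eq:kmeans}
\begin{cases}
\text{minimize}\qquad &\frac1n\sum_{i=1}^n\min_{z\in S}d^p(z,Y_i)\\
\text{subject to}\qquad &S\subseteq\X\text{ and }1\le\#S\le k.
\end{cases}
\end{equation}
Pollard \cite{Pollard} proved that in Euclidean space these centers converge to the population centers. Jaffe \cite{Jaffe} extended this to a wide class of metric spaces by showing that the centers depend continuously on the distribution in the Wasserstein topology. He deduced that an error of fixed size has exponentially small probability if $d^p(z,Y_1)$ has \emph{all} exponential moments. For $p=2$ this excludes Gaussian data, and he conjectured that the hypothesis is not necessary. He also asked for examples in which the exponent can be computed, exactly or approximately.

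Behind this conjecture lie three basic questions. How likely is $k$-means to return the wrong centers? How does it fail when it does? Could any other procedure do better? We answer all three on the exponential scale.

Continuity in the Wasserstein topology is not enough for this purpose. A Gaussian sample contains a point at distance of order $\sqrt n$ with probability $e^{-\Theta(n)}$, which is the same order as a deformation of the whole sample. Such a point is invisible in the weak limit of the empirical measure, but it can capture a center and leave only $k-1$ centers for the rest of the data. Our main task is to find the exact price of losing centers in this way.

Subsection~\ref{sub:setting} introduces the procedures and tail exponents, Subsection~\ref{sub:results} states the results, and Subsection~\ref{sub:lit} discusses earlier work.

\subsection{Procedures and tail exponents}\label{sub:setting}

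Throughout, $(\X,d)$ is a Polish metric space which \emph{admits a weak convergence} in the sense of \cite{Jaffe}. That is, it carries a Hausdorff topology, called weak, such that:
\begin{enumerate}
\item[(W1)] every bounded sequence has a weakly convergent subsequence;
\item[(W2)] if $x_n\to x$ weakly, then $d(x,y)\le\liminf_nd(x_n,y)$ for all $y$;
\item[(W3)] if $x_n\to x$ weakly and $d(x_n,y)\to d(x,y)$ for some $y$, then $d(x_n,x)\to0$.
\end{enumerate}
Complete Riemannian manifolds, separable uniformly convex Banach spaces and the Wasserstein space over $\R^q$ are examples \cite{JaffeInf}. All other topological notions, including weak convergence of measures, refer to $d$.

Fix $o\in\X$. Write $|y|:=d(o,y)$ and $e(\nu):=\int|y|^p\diff\nu$. We always assume $e(\mu)<\infty$. It is convenient to record how much a set of centers saves compared with the single center $o$:
\[
g_z(y):=|y|^p-d^p(z,y),\qquad G(S,\nu):=\int\max_{z\in S}g_z\diff\nu .
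\]
Let $\X^{(j)}$ be the space of unordered $j$-tuples in $\X$, with repetitions allowed. Put
\[
M_j(\nu):=\sup_{S\in\X^{(j)}}G(S,\nu),\qquad C_j(\nu):=\{S\in\X^{(j)}:G(S,\nu)=M_j(\nu)\}.
\]
If $e(\nu)<\infty$, then $C_j(\nu)$ consists of the usual optimal $j$-means centers, and $j\mapsto e(\nu)-M_j(\nu)$ is the \emph{elbow curve} of optimal losses. The error of $S\in\X^{(k)}$ is $\err_\nu(S):=\inf_{T\in C_k(\nu)}d_{\mathrm H}(S,T)$, where $d_{\mathrm H}$ is the Hausdorff distance.

\medskip\noindent\textbf{Procedures.}
A \emph{procedure} is a sequence of Borel functions $S_n=S_n(Y_1,\ldots,Y_n)$ with values in $\X^{(k)}$. It is \emph{consistent} if $\err_\nu(S_n)\to0$ in probability whenever the data are drawn from a law $\nu$ whose support is bounded and has at least $k$ points. Write $\bar\mu_n$ for the empirical measure. We consider two procedures in particular.
\begin{itemize}
\item \emph{Empirical $k$-means} is any procedure with $G(S_n,\bar\mu_n)\ge M_k(\bar\mu_n)-\varepsilon_n$, for constants $0\le\varepsilon_n\to0$. This includes exact solutions of \eqref{eq:kmeans}.
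\item \emph{Sieved $k$-means} maximizes $G(S,\bar\mu_n)$ over $S\in D_n^{(k)}$. Here $D_1\subseteq D_2\subseteq\cdots$ are any fixed finite sets with dense union and $\log\#D_n=o(n)$. For instance, $D_n$ may consist of the first $n$ terms of a dense sequence. No knowledge of $\mu$ is used.
\end{itemize}

\noindent\textbf{Tail exponents.}
The \emph{strong} and \emph{weak} tail exponents of $\mu$ are
\[
\alpha:=\sup\Big\{a\ge0:\int e^{a|y|^p}\diff\mu<\infty\Big\},\qquad
\beta:=\sup\Big\{a\ge0:\sup_{z\in\X}\int e^{ag_z}\diff\mu<\infty\Big\}.
\]
Since $|y|^p=\sup_zg_z(y)$, they differ only in the position of a supremum, and $0\le\alpha\le\beta\le\infty$. In a Hilbert space with $p=2$ and $o=0$, we have $g_z(y)=2\langle z,y\rangle-|z|^2$, so
\begin{equation}\label{eq:hilbert}
\beta=\frac1{2v},\qquad v:=\limsup_{|\theta|\to\infty}\frac{2\log\E e^{\langle\theta,Y_1\rangle}}{|\theta|^2}.
\end{equation}
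There, $\alpha>0$ says that the norm of $Y_1$ is sub-Gaussian, and $\beta>0$ says that its one-dimensional projections are uniformly sub-Gaussian.

We will also use the Cram\'er-type condition
\begin{equation}\label{eq:C}
\sup_{|z|\le R}\int e^{a|g_z|}\diff\mu<\infty\qquad\text{for all }a,R>0.\tag{C}
\end{equation}
Because $|g_z(y)|\le p|z|(|y|+|z|)^{p-1}$, it holds automatically if $p=1$ or if $\alpha>0$. In the Hilbert setting above, it also holds whenever $\beta>0$. Under \eqref{eq:C}, H\"older's inequality shows that $\beta$ does not depend on $o$.

\subsection{Statement of results}\label{sub:results}

Let $\Xb:=\X\cup\{\infty\}$, where the complements of bounded sets are the neighborhoods of $\infty$. This space is metrizable, and so is $\Xb^{(k)}$. We write a point of $\Xb^{(k)}$ as $(S,\infty^{k-j})$, where $S\in\X^{(j)}$ lists the centers that have not escaped. For $1\le j<k$, set
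\[
\Lambda_{j,k}(\nu):=(k-j)\max_{1\le s\le k-j}\frac{M_{j+s}(\nu)-M_j(\nu)}{s},
\]
and set $\Lambda_{k,k}:=0$. Let $H(\nu|\mu)$ denote relative entropy. For $a\in[0,\infty]$, define
\begin{equation}\label{eq:rate}
I_a(S,\infty^{k-j}):=\inf\big\{H(\nu|\mu)+a\Lambda_{j,k}(\nu):\ H(\nu|\mu)<\infty,\ S\in C_j(\nu)\big\},
\end{equation}
with $I_a(\infty^k):=\infty$ and $\infty\cdot0:=0$. Lemma~\ref{lem:tame} below shows that the numbers $M_j(\nu)$ in \eqref{eq:rate} are finite under the hypotheses of our main theorem.

\begin{theorem}\label{thm:main}
Suppose that $\mu$ is atomless, has full support, and satisfies \eqref{eq:C} and $\beta>0$. Then $I_\beta$ has compact sublevel sets in $\Xb^{(k)}$, and the following hold.
\begin{enumerate}
\item[(a)] Every consistent procedure satisfies, for all open $U\subseteq\Xb^{(k)}$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac1n\log\P(S_n\in U)\ge-\inf_UI_\beta .
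\end{equation}
\item[(b)] Sieved $k$-means is consistent and satisfies, for all closed $F\subseteq\Xb^{(k)}$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1n\log\P(S_n\in F)\le-\inf_FI_\beta .
\end{equation}
\end{enumerate}
\end{theorem}

Thus sieved $k$-means satisfies a full large deviations principle, and no consistent procedure has a better rate function. In particular, put $\err_\mu:=\infty$ on configurations with an escaped center, and let
\[
c(\varepsilon):=\inf\{I_\beta(x):\err_\mu(x)\ge\varepsilon\}.
\]
At every continuity point of this monotone function, the smallest achievable probability of an error of size $\varepsilon$ has exponent $c(\varepsilon)$. No regularity of the tail of $\mu$ and no uniqueness of optimal centers are assumed.

Formula \eqref{eq:rate} describes how failure happens. The bulk of the sample imitates a law $\nu$, at cost $H(\nu|\mu)$. In addition, $k-j$ distant groups of vanishing mass each hold on to a center, at cost $\beta$ per unit of saved loss. Any $s$ of these groups must together outbid the improvement $M_{j+s}(\nu)-M_j(\nu)$ that their centers could bring to the bulk. The least total that achieves this is $\Lambda_{j,k}(\nu)$. The groups can sit at widely separated scales, so no packing problem in $\X$ arises, even on the real line.

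Next we decide when the usual procedure is optimal.

\begin{theorem}\label{thm:erm}
Under the hypotheses of Theorem~\ref{thm:main}, let $k\ge2$. Empirical $k$-means satisfies the large deviations principle \eqref{eq:lower}--\eqref{eq:upper} if and only if $\alpha=\beta$. Whenever $\alpha>0$, it satisfies \eqref{eq:upper} with $I_\alpha$ in place of $I_\beta$.
\end{theorem}

Proposition~\ref{prop:equal} shows that $\alpha=\beta$ for every law on $\R^q$, for every law on a manifold with Ricci curvature bounded below (if $p>1$), and for Gaussian measures (if $p=2$). So classical $k$-means has the optimal rate function for every atomless sub-Gaussian law of full support on $\R^q$. No consistent trimming or other robust modification can improve on it.

The next result drops the assumptions on atoms and on full support. Call a procedure \emph{exponentially consistent} at $\mu$ if $\limsup_n\frac1n\log\P(\err_\mu(S_n)\ge\varepsilon)<0$ for all $\varepsilon>0$.

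\begin{theorem}\label{thm:exp}
Let $2\le k\le\#\supp(\mu)$.
\begin{enumerate}
\item[(a)] Empirical $k$-means is exponentially consistent at $\mu$ if and only if $\alpha>0$.
\item[(b)] Assume \eqref{eq:C}. If $\beta>0$, then sieved $k$-means is exponentially consistent at $\mu$. If $\beta=0$, then no consistent procedure is.
\end{enumerate}
\end{theorem}

Part (a) proves the conjecture of \cite[Section~4.3]{Jaffe}. As in that paper, our upper bounds for empirical $k$-means hold for the event that \emph{some} optimizer is in error.

For polynomial tails, the failure probability of empirical $k$-means can be found up to a factor $1+o(1)$.

\begin{theorem}\label{thm:heavy}
Let $k\ge2$, and suppose that $t\mapsto\mu(|y|^p>t)$ is regularly varying with index less than $-1$. Put $\Delta:=M_k(\mu)-M_{k-1}(\mu)$. For every $\varepsilon>0$, empirical $k$-means satisfies
\[
\P(\err_\mu(S_n)\ge\varepsilon)\sim n\,\mu(|y|^p>n\Delta).
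\]
\end{theorem}

We work out two examples. For $2$-means and standard Gaussian data in $\R^q$, the exponent $c(\varepsilon)$ increases with $\varepsilon$ to a finite limit between $\frac{q}{\pi(q+1)}$ and $\frac1\pi$. For the sample mean, by contrast, it is $\varepsilon^2/2$. In Hilbert space, we give a law for which empirical $k$-means fails with probability of order $n^{-1/2}$, while sieved $k$-means fails with exponentially small probability.

\subsection{Related literature}\label{sub:lit}

Consistency of $k$-means beyond Euclidean space is studied in \cite{Lember,Thorpe,Jaffe}, among others. The closest earlier result is \cite[Theorem~3]{Jaffe}, which is an upper bound in the case $\alpha=\infty$. It rests on Sanov's theorem in the Wasserstein topology, which holds with a good rate function only in that case \cite{WWW}. For $k=1$, a large deviations principle is given in \cite[Corollary~4.3]{JaffeInf}. Large deviations for general $M$-estimators are treated in \cite{Arcones}. We know of no earlier large deviations principle for $k\ge2$ that covers Gaussian data, even on the line.

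Blanchard, Jaffe and Zhivotovskiy \cite{BJZ} showed that outliers which capture centers can destroy consistency when the variance is infinite. They also use the device of subtracting the loss of a base point. Our results price this mechanism in the regime where consistency holds. Finite-sample theory, such as \cite{BDL} and the robust procedures of \cite{KKZ}, concerns the excess loss and does not identify exponents.

Several of our tools are classical. The passage from consistency to a lower bound by change of measure is Bahadur's argument \cite{BZG}. Sieves go back to Grenander \cite{Grenander}, and the conditioning argument in Lemma~\ref{lem:sieve} is Csisz\'ar's \cite{Csiszar}. A linear cost for an escaping moment, as in Lemma~\ref{lem:local}, appears in extensions of Sanov's theorem \cite{BDG,LN}. Our use of (W1)--(W3) for the bounded centers follows \cite{Jaffe}. The new ingredients are the escape inequality of Proposition~\ref{prop:limit}, the role of the weak exponent, and the matching construction of Proposition~\ref{prop:recovery}.

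\medskip
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:map} contains the deterministic analysis, and Section~\ref{sec:prob} derives the theorems from it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Relative entropy}

We use the following standard facts; see \cite[Section~6.2]{DZ} and \cite{Csiszar}. The function $H(\cdot|\mu)$ is convex and has weakly compact sublevel sets, and $H(\nu_n|\mu)\to0$ implies $\nu_n\to\mu$. If $\phi$ is nonnegative or $\nu$-integrable, then
\begin{equation}\label{eq:DV}
\int\phi\diff\nu\le H(\nu|\mu)+\log\int e^\phi\diff\mu .
\end{equation}
Moreover, $H(\nu|\mu)$ is the supremum of $\int\phi\diff\nu-\log\int e^\phi\diff\mu$ over bounded continuous $\phi$. The entropy of a law relative to a product measure is at least the sum of the relative entropies of its marginals. Finally, for probability measures $P,Q$ and an event $A$ with $Q(A)>0$,
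\begin{equation}\label{eq:change}
\log P(A)\ge-\frac{H(Q|P)+\log2}{Q(A)} .
\end{equation}

\subsection{Tame convergence}

We need a notion of convergence which controls bounded centers but allows distant ones to save a positive amount.

\begin{definition}
We say that $\nu_n\to\nu$ \emph{tamely} if $\nu_n\to\nu$ weakly and
\begin{equation}\label{eq:tame}
\sup_n\sup_{z\in\X}\int g_z^+\diff\nu_n<\infty,\qquad
\lim_{t\to\infty}\sup_n\sup_{|z|\le R}\int(|g_z|-t)^+\diff\nu_n=0\quad\text{for all }R.
\end{equation}
\end{definition}

By the portmanteau theorem, the bounds \eqref{eq:tame} pass to $\nu$. Hence each $M_j(\nu)$ is finite, and $G(\cdot,\nu)$ is continuous on $\X^{(j)}$ by uniform integrability.

\begin{lemma}\label{lem:tame}
A weakly convergent sequence $\nu_n$ converges tamely if either
\begin{enumerate}
\item[(i)] $\sup_ne(\nu_n)<\infty$, or
\item[(ii)] \eqref{eq:C} holds, $\beta>0$, and $L:=\sup_nH(\nu_n|\mu)<\infty$.
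\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), use $g_z^+\le|y|^p$, together with $|g_z|\le pR(|y|+R)^{p-1}$ for $|z|\le R$. In case (ii), apply \eqref{eq:DV} to get, for $a>0$,
\begin{align*}
a\int g_z^+\diff\nu_n&\le L+\log\Big(1+\int e^{ag_z}\diff\mu\Big),\\
a\int(|g_z|-t)^+\diff\nu_n&\le L+\log\Big(1+e^{-at}\int e^{a|g_z|}\diff\mu\Big).
\end{align*}
In the first line take $a<\beta$. In the second let $t\to\infty$ and then $a\to\infty$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Suppose that $\nu_n\to\nu$ tamely, that the tuples $B_n\in\X^{(j)}$ lie in a fixed bounded set, and that $d(\cdot,B_n)\to h$ pointwise. Then $G(B_n,\nu_n)\to\int(|y|^p-h^p)\diff\nu$. In particular, $G(T,\nu_n)\to G(T,\nu)$ for each fixed $T$.
\end{lemma}

\begin{proof}
By Skorokhod's theorem, take $Y^n\sim\nu_n$ and $Y\sim\nu$ with $Y^n\to Y$ almost surely. Distance functions are $1$-Lipschitz, so $|Y^n|^p-d^p(Y^n,B_n)\to|Y|^p-h^p(Y)$ almost surely. The $n$th variable is at most $\sum_{z\in B_n}|g_z(Y^n)|$ in absolute value, so the sequence is uniformly integrable by \eqref{eq:tame}.
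\end{proof}

We will also use an elementary observation:
\begin{equation}\label{eq:strict}
G(S\cup\{z\},\nu)>G(S,\nu)\qquad\text{whenever }z\in\supp(\nu)\setminus S.
\end{equation}
Indeed, the integrand decreases nowhere and increases strictly near $z$.

\section{Analysis of the clustering map}\label{sec:map}

In this section we describe the limits of optimal centers under tame convergence and bound their cost from below. We then show that the bound is attained.

\begin{definition}
Configurations $S_n\in\X^{(k)}$ are \emph{asymptotically optimal} for $\nu_n$ if there is a dense set $D\subseteq\X$ such that
\[
\liminf_{n\to\infty}\big(G(S_n,\nu_n)-G(T\cup S_n',\nu_n)\big)\ge0
\]
for every $T\subseteq D$ with $1\le\#T\le k$ and all subtuples $S_n'$ of $S_n$ with at most $k-\#T$ entries.
\end{definition}

This property passes to subsequences. It holds if $G(S_n,\nu_n)\ge M_k(\nu_n)-o(1)$. It also holds, with $D=\bigcup_nD_n$, if $S_n$ maximizes $G(\cdot,\nu_n)$ over $D_n^{(k)}$.

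\begin{proposition}\label{prop:limit}
Let $\nu_n\to\nu$ tamely, let $\#\supp(\nu)\ge k$, and let $S_n=(x_1^n,\ldots,x_k^n)$ be asymptotically optimal for $\nu_n$. After relabeling and passing to a subsequence, there are $1\le j\le k$ and $S=(x_1,\ldots,x_j)\in C_j(\nu)$ with $x_i^n\to x_i$ for $i\le j$ and $x_i^n\to\infty$ for $i>j$. There are also disjoint Borel sets $V_{j+1}^n,\ldots,V_k^n$, which eventually avoid each bounded set, such that
\[
\gamma:=\lim_{n\to\infty}\sum_{i>j}\int_{V_i^n}g_{x_i^n}\diff\nu_n
\]
exists and satisfies
\begin{equation}\label{eq:limit}
G(S_n,\nu_n)\to M_j(\nu)+\gamma,\qquad\gamma\ge\Lambda_{j,k}(\nu).
\end{equation}
Finally, $\gamma=0$ if and only if $j=k$.
\end{proposition}

\begin{proof}
Pass to a subsequence along which the first $j$ centers are bounded and the others tend to $\infty$. Suppose that $j=0$. Then $\max_ig_{x_i^n}\to-\infty$ uniformly on a ball carrying half the mass of every $\nu_n$, while the positive part has bounded integral by \eqref{eq:tame}. So $G(S_n,\nu_n)\to-\infty$, which contradicts asymptotic optimality. Hence $j\ge1$.

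By (W1) and separability, we may assume for $i\le j$ that $x_i^n\to x_i$ weakly and that $d(x_i^n,\cdot)\to h_i$ pointwise. By (W2), $h_i\ge d(x_i,\cdot)$. Put $S:=(x_1,\ldots,x_j)$ and $h:=\min_{i\le j}h_i$. Then
\begin{equation}\label{eq:Gamma}
\Gamma:=\int(|y|^p-h^p)\diff\nu\le G(S,\nu)\le M_j(\nu).
\end{equation}

Let $V_1^n,\ldots,V_k^n$ be the Voronoi partition of $S_n$, with ties broken by index. If $i>j$ and $y\in V_i^n$, then $|x_i^n|-|y|\le d(x_i^n,y)\le|x_1^n|+|y|$. So these cells eventually avoid each bounded set, and $\nu_n(V_i^n)\to0$ by tightness. By \eqref{eq:tame},
\begin{equation}\label{eq:negl}
\sup_{|z|\le R}\int_{V_i^n}|g_z|\diff\nu_n\to0\qquad\text{for all }i>j\text{ and all }R.
\end{equation}
For $i>j$, the numbers $\int_{V_i^n}g_{x_i^n}\diff\nu_n$ are bounded above by \eqref{eq:tame}, and bounded below by $\int_{V_i^n}g_{x_1^n}\diff\nu_n=o(1)$. We may therefore assume that they converge to some $\gamma_i\ge0$. Put $\gamma:=\sum_{i>j}\gamma_i$. Lemma~\ref{lem:bounded} and \eqref{eq:negl} give $G(S_n,\nu_n)\to\Gamma+\gamma$.

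We now compare $S_n$ with configurations in which some distant centers are returned to the bulk. Let $A\subseteq\{j+1,\ldots,k\}$ have $s\ge0$ elements, let $T\subseteq D$ have between $1$ and $j+s$ points, and let $S_n':=(x_i^n:i>j,\ i\notin A)$. Serve the cell $V_i^n$ by $x_i^n$ for each of these retained centers, and serve all other points by $T$. By Lemma~\ref{lem:bounded} and \eqref{eq:negl},
\[
\liminf_{n\to\infty}G(T\cup S_n',\nu_n)\ge G(T,\nu)+\gamma-\sum_{i\in A}\gamma_i .
\]
Use asymptotic optimality and take the supremum over $T$. Since $D$ is dense and $G(\cdot,\nu)$ is continuous, we obtain
\[
\Gamma+\sum_{i\in A}\gamma_i\ge M_{j+s}(\nu).
\]
The case $s=0$ gives equality throughout \eqref{eq:Gamma}, so $S\in C_j(\nu)$. For $s\ge1$, averaging over all sets $A$ of size $s$ gives $\frac{s}{k-j}\gamma\ge M_{j+s}(\nu)-M_j(\nu)$. This proves \eqref{eq:limit}. If $j<k$, then \eqref{eq:strict} gives $M_{j+1}(\nu)>M_j(\nu)$, so $\gamma>0$. If $j=k$, then $\gamma$ is an empty sum.

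It remains to show that $d(x_i^n,x_i)\to0$ for $i\le j$. By \eqref{eq:strict}, no set of fewer than $j$ points attains $M_j(\nu)$. So the $x_i$ are distinct, and each is the unique nearest center on a set of positive $\nu$-measure. Equality in \eqref{eq:Gamma} gives $h=d(\cdot,S)$ almost everywhere. Hence there is a point $y$ with
\[
h(y)=d(x_i,y)<d(x_l,y)\le h_l(y)\qquad\text{for all }l\le j\text{ with }l\ne i .
\]
It follows that $h_i(y)=d(x_i,y)$, and (W3) applies.
\end{proof}

The saving $\gamma$ must be paid for, both in moments and in entropy.

\begin{lemma}\label{lem:price}
Along the subsequence of Proposition~\ref{prop:limit},
\[
\liminf_{n\to\infty}e(\nu_n)\ge e(\nu)+\gamma,\qquad
\liminf_{n\to\infty}H(\nu_n|\mu)\ge H(\nu|\mu)+\beta\gamma .
\]
\end{lemma}

\begin{proof}
Put $f_n:=\sum_{i>j}g_{x_i^n}1_{V_i^n}$, so that $\int f_n\diff\nu_n\to\gamma$. For fixed $R$ and large $n$ we have $|y|^p\ge|y|^p1_{\{|y|<R\}}+f_n$. The first claim follows from the portmanteau theorem on letting $R\to\infty$.

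If $\beta=0$, the second claim is lower semicontinuity of entropy. Otherwise take $0<a<a'<\beta$. H\"older's inequality gives
\[
\int_{V_i^n}e^{ag_{x_i^n}}\diff\mu\le\Big(\sup_z\int e^{a'g_z}\diff\mu\Big)^{a/a'}\mu(V_i^n)^{1-a/a'}\to0 .
\]
The cells are disjoint, so $\int e^{\phi+af_n}\diff\mu\to\int e^\phi\diff\mu$ for every bounded continuous $\phi$. Applying \eqref{eq:DV} to $\phi+af_n$ yields
\[
\liminf_{n\to\infty}H(\nu_n|\mu)\ge\int\phi\diff\nu-\log\int e^\phi\diff\mu+a\gamma .
\]
Take the supremum over $\phi$ and $a$.
\end{proof}

When there is no excess moment or entropy, no center escapes. Case (i) of the next statement is essentially the continuity theorem of \cite{Jaffe}.

\begin{corollary}\label{cor:cts}
Let $\nu_n\to\nu$ weakly and $\#\supp(\nu)\ge k$. Suppose that either
\begin{enumerate}
\item[(i)] $e(\nu_n)\to e(\nu)<\infty$, or
\item[(ii)] \eqref{eq:C} holds, $\beta>0$, and $\limsup_nH(\nu_n|\mu)\le H(\nu|\mu)<\infty$.
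\end{enumerate}
Then every asymptotically optimal sequence is relatively compact in $\X^{(k)}$, its limit points lie in $C_k(\nu)$, and $M_k(\nu_n)\to M_k(\nu)$. Also, $C_k(\nu)$ is nonempty and compact, and $M_1(\nu)<\cdots<M_k(\nu)$.
\end{corollary}

\begin{proof}
After discarding finitely many terms, the convergence is tame by Lemma~\ref{lem:tame}. Apply Proposition~\ref{prop:limit} to any subsequence. Lemma~\ref{lem:price} forces $\gamma=0$, so $j=k$. Taking $S_n$ within $1/n$ of optimal, \eqref{eq:limit} gives the convergence of $M_k$. For the last sentence take $\nu_n=\nu$, apply this to each number of centers up to $k$, and use \eqref{eq:strict}.
\end{proof}

By \eqref{eq:strict}, the elements of this compact set $C_k(\nu)$ have $k$ distinct entries. So $\err_\nu(S_n)\to0$ if and only if $S_n$ eventually enters every neighborhood of $C_k(\nu)$.

We turn to the converse construction. The first step builds distant groups which pay the price $\beta$ and no more.

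\begin{lemma}\label{lem:group}
Let $\beta<\infty$ and $\tau>0$. There are points $z_m$, probability measures $\pi_m$ with bounded support, and positive weights $w_m\to0$ such that
\[
w_m\int g_{z_m}\diff\pi_m=\tau,\qquad\limsup_{m\to\infty}w_mH(\pi_m|\mu)\le\beta\tau .
\]
\end{lemma}

\begin{proof}
Put $a_m:=\beta+1/m$. By the definition of $\beta$, there are a point $z_m$ and a ball $B_m$ with $Z_m:=\int_{B_m}e^{a_mg_{z_m}}\diff\mu\ge e^m$. Let $\pi_m$ have density $Z_m^{-1}e^{a_mg_{z_m}}1_{B_m}$ with respect to $\mu$, and put $A_m:=\int g_{z_m}\diff\pi_m$. Then
\[
0\le H(\pi_m|\mu)=a_mA_m-\log Z_m\le a_mA_m-m .
\]
Hence $A_m\to\infty$, and $w_m:=\tau/A_m$ has the required properties.
\end{proof}

The second step breaks ties among optimal centers at negligible cost.

\begin{lemma}\label{lem:isolate}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $H(\nu|\mu)<\infty$, let $S\in C_j(\nu)$ with $j\le k$, let $U\subseteq\X^{(j)}$ be an open neighborhood of $S$, and let $\eta>0$. There is a probability measure $\rho$ with bounded support such that
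\[
C_j(\rho)\subseteq U,\qquad H(\rho|\mu)<H(\nu|\mu)+\eta,\qquad\max_{l\le k}|M_l(\rho)-M_l(\nu)|<\eta .
\]
\end{lemma}

\begin{proof}
Since $\nu$ is atomless, $S$ consists of distinct points $x_1,\ldots,x_j$. Let $\lambda$ be the average of the $j$ laws obtained by conditioning $\mu$ on the balls $B(x_i,r)$. These laws exist and have finite entropy because $\mu$ has full support. Put $\nu^t:=(1-t)\nu+t\lambda$ for $0<t<1$.

Let $T\in C_j(\nu^t)$. Since $G(T,\nu)\le G(S,\nu)$, we must have $G(T,\lambda)\ge G(S,\lambda)$. Therefore $\int d^p(y,T)\diff\lambda\le r^p$, and so $d(x_i,T)\le(j+1)r$ for every $i$. For $r$ small enough, this forces $T\in U$. The choice of $r$ does not depend on $t$.

Fix such an $r$. By convexity, $\limsup_{t\to0}H(\nu^t|\mu)\le H(\nu|\mu)$. By Corollary~\ref{cor:cts}(ii), the law $\nu^t$ satisfies the three displayed conditions for small $t$. Now condition $\nu^t$ on $B(o,R)$. As $R\to\infty$, these laws converge to $\nu^t$ and their entropies converge to $H(\nu^t|\mu)$. A second application of Corollary~\ref{cor:cts}(ii) shows that they satisfy the three conditions for large $R$.
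\end{proof}

Now we add distant groups one at a time, each much farther out than the last.

\begin{proposition}\label{prop:recovery}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $U\subseteq\Xb^{(k)}$ be open, and let $L>\inf_UI_\beta$. There is a probability measure $\rho$ with bounded support such that $C_k(\rho)\subseteq U$ and $H(\rho|\mu)<L$.
\end{proposition}

\begin{proof}
Choose $(S,\infty^{k-j})\in U$ and $\nu$ with $S\in C_j(\nu)$ and $H(\nu|\mu)+\beta\Lambda_{j,k}(\nu)<L$. If $j=k$, use Lemma~\ref{lem:isolate}. Otherwise $\Lambda_{j,k}(\nu)>0$, so $\beta<\infty$. Choose
\[
\tau>\frac{\Lambda_{j,k}(\nu)}{k-j}\qquad\text{with}\qquad H(\nu|\mu)+(k-j)\beta\tau<L .
\]
Let $U_j\subseteq\X^{(j)}$ be an open neighborhood of $S$. Recursively, let $U_{i+1}\subseteq\Xb^{(i+1)}$ consist of the elements of $U_i$ with one further point of $\Xb\setminus\{|z|\le r\}$ adjoined. These sets are open, and $U_k\subseteq U$ if $U_j$ is small and $r$ is large.

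We show by induction on $i=j,\ldots,k$ that some $\rho$ with bounded support satisfies
\begin{equation}\label{eq:induct}
\begin{gathered}
C_i(\rho)\subseteq U_i,\qquad H(\rho|\mu)+(k-i)\beta\tau<L,\\
M_{i+s}(\rho)<M_i(\rho)+s\tau\quad\text{for }1\le s\le k-i .
\end{gathered}
\end{equation}
The case $i=j$ follows from Lemma~\ref{lem:isolate}, and the case $i=k$ proves the proposition.

Suppose that $\rho$ satisfies \eqref{eq:induct} for some $i<k$. Using Lemma~\ref{lem:group}, put $\rho_m:=(1-w_m)\rho+w_m\pi_m$ for large $m$. By convexity,
\begin{equation}\label{eq:budget}
\limsup_{m\to\infty}H(\rho_m|\mu)\le H(\rho|\mu)+\beta\tau,
\end{equation}
so $\rho_m\to\rho$ tamely. We claim that
\begin{equation}\label{eq:insert}
M_l(\rho_m)\to\max\{M_l(\rho),\,M_{l-1}(\rho)+\tau\}\qquad\text{for }2\le l\le k .
\end{equation}
For the lower bound, note that for each fixed $T$,
\[
G(T,\rho_m)\to G(T,\rho)\qquad\text{and}\qquad G(T\cup\{z_m\},\rho_m)\ge(1-w_m)G(T,\rho)+\tau .
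\]
For the upper bound, apply Proposition~\ref{prop:limit} to elements of $C_l(\rho_m)$ along any subsequence. The limiting value is $M_{j'}(\rho)+\gamma$, where $j'\le l$ is the number of bounded centers. We have $\gamma=0$ if $j'=l$. In every case $\gamma\le\tau$, by Lemma~\ref{lem:price} and \eqref{eq:budget}. This proves \eqref{eq:insert}.

Now take $l=i+1$. By \eqref{eq:induct}, the limit in \eqref{eq:insert} is $M_i(\rho)+\tau$. This is strictly larger than $M_{i+1}(\rho)$. It is also strictly larger than $M_{j'}(\rho)+\tau$ for $j'<i$, by Corollary~\ref{cor:cts}. Hence $j'=i$. Thus every sequence chosen from the sets $C_{i+1}(\rho_m)$, with $m\to\infty$, has a subsequence converging to some $(S',\infty)$ with $S'\in C_i(\rho)$. This limit lies in the open set $U_{i+1}$, so $C_{i+1}(\rho_m)\subseteq U_{i+1}$ for large $m$.

For large $m$, the entropy condition at level $i+1$ follows from \eqref{eq:budget}. The last condition follows from \eqref{eq:insert}, because for $1\le s\le k-i-1$,
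\[
\max\{M_{i+1+s}(\rho),\,M_{i+s}(\rho)+\tau\}<\big(M_i(\rho)+\tau\big)+s\tau .
\]
So $\rho_m$ satisfies \eqref{eq:induct} at level $i+1$ for large $m$.
\end{proof}

\section{Probabilistic results}\label{sec:prob}

For samples from a law $\nu$ with $e(\nu)<\infty$, the empirical measures and their $p$th moments converge almost surely. By Corollary~\ref{cor:cts}(i), both empirical and sieved $k$-means are therefore consistent.

\subsection{The optimal rate function}

The next lemma reduces rare events for the sieve to the deterministic setting of Section~\ref{sec:map}.

\begin{lemma}\label{lem:sieve}
Let $S_n$ be sieved $k$-means, let $F\subseteq\Xb^{(k)}$, and suppose that
\[
\limsup_{n\to\infty}\frac1n\log\P(S_n\in F)=-L>-\infty .
\]
Along a subsequence, there are laws $\nu_n$ with $\limsup_nH(\nu_n|\mu)\le L$ and configurations $T_n\in F$ which are asymptotically optimal for $\nu_n$.
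\end{lemma}

\begin{proof}
The set $D_n^{(k)}$ has $e^{o(n)}$ elements. So, along a subsequence, there is $T_n\in F\cap D_n^{(k)}$ such that the event
\[
A_n:=\{G(T_n,\bar\mu_n)\ge G(T,\bar\mu_n)\text{ for all }T\in D_n^{(k)}\}
\]
has probability at least $e^{-n(L+o(1))}$. Let $Q_n$ be the law of $(Y_1,\ldots,Y_n)$ given $A_n$. It is exchangeable, so each of its marginals equals $\nu_n:=\E[\bar\mu_n\mid A_n]$. Therefore
\[
nH(\nu_n|\mu)\le H(Q_n|\mu^{\otimes n})=-\log\P(A_n).
\]
The inequalities defining $A_n$ are linear in $\bar\mu_n$, so they also hold for $\nu_n$. Thus $T_n$ maximizes $G(\cdot,\nu_n)$ over $D_n^{(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first record a consequence of Section~\ref{sec:map}.
\begin{quote}
$(\ast)$ If $\limsup_nH(\nu_n|\mu)\le L<\infty$ and $T_n$ is asymptotically optimal for $\nu_n$, then a subsequence of $T_n$ converges to some $x$ with $I_\beta(x)\le L$.
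\end{quote}
Indeed, a subsequence of $\nu_n$ converges weakly, hence tamely, to a law $\nu$ of finite entropy. This law is atomless, so Proposition~\ref{prop:limit} gives a limit $x=(S,\infty^{k-j})$ with $S\in C_j(\nu)$. By \eqref{eq:limit} and Lemma~\ref{lem:price}, $H(\nu|\mu)+\beta\Lambda_{j,k}(\nu)\le L$.

Suppose that $I_\beta(x_n)\le L<\infty$ for all $n$, and fix a metric on $\Xb^{(k)}$. Proposition~\ref{prop:recovery} gives laws $\rho_n$ with $H(\rho_n|\mu)<L+1/n$ and configurations $T_n\in C_k(\rho_n)$ within distance $1/n$ of $x_n$. By $(\ast)$, a subsequence of $x_n$ converges to a point where $I_\beta\le L$. So the sublevel sets are compact.

Part (b) follows from Lemma~\ref{lem:sieve} and $(\ast)$, since $F$ is closed.

For (a), let $L>\inf_UI_\beta$ and take $\rho$ from Proposition~\ref{prop:recovery}. The open set $U$ contains the compact set $C_k(\rho)$, so consistency gives $\rho^{\otimes n}(S_n\in U)\to1$. By \eqref{eq:change}, the left side of \eqref{eq:lower} is at least $-H(\rho|\mu)>-L$.
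\end{proof}

\subsection{Empirical $k$-means}

Without a sieve, a center can be placed on an outlier wherever that outlier falls. This is why the strong exponent appears. In the next lemma, $\P$ denotes outer probability where necessary.

\begin{lemma}\label{lem:local}
Let $\alpha>0$, and let the sets $A_n\subseteq\X^n$ satisfy $\limsup_n\frac1n\log\P(A_n)=-L>-\infty$. Along a subsequence, there are samples in $A_n$ whose empirical measures $\nu_n$ satisfy $\nu_n\to\nu$ weakly and $e(\nu_n)\to e(\nu)+u<\infty$, where $u\ge0$ and
\[
H(\nu|\mu)+\alpha u\le L .
\]
\end{lemma}

\begin{proof}
The pairs $Z_n:=(\bar\mu_n,e(\bar\mu_n))$ are exponentially tight, by \cite[Lemma~6.2.6]{DZ} for the first coordinate and Chernoff's bound for the second. Hence there is a point $(\nu,t)$ such that each of its neighborhoods $N$ satisfies
\[
\limsup_{n\to\infty}\frac1n\log\P(A_n\cap\{Z_n\in N\})=-L .
\]
Otherwise, a finite cover of a large compact set would contradict the definition of $L$. Shrinking $N$ gives samples in $A_n$ with $\nu_n\to\nu$ and $e(\nu_n)\to t$. By the portmanteau theorem, $u:=t-e(\nu)\ge0$.

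Let $\phi$ be bounded and continuous, let $0<a<\alpha$, and put $\psi:=\phi+a(|y|^p-R)^+$. The function
\[
\ell(\nu',t'):=\int\phi\diff\nu'+a\Big(t'-\int\min\{|y|^p,R\}\diff\nu'\Big)
\]
is continuous, and $\ell(Z_n)=\int\psi\diff\bar\mu_n$. Chernoff's bound for the neighborhoods $\{\ell>\ell(\nu,t)-\delta\}$ gives $L\ge\ell(\nu,t)-\log\int e^\psi\diff\mu$. Let $R\to\infty$ and use dominated convergence to get
\[
L\ge\int\phi\diff\nu-\log\int e^\phi\diff\mu+au .
\]
Take the supremum over $\phi$ and $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
The lower bound \eqref{eq:lower} holds by Theorem~\ref{thm:main}(a). Suppose that $\alpha>0$ and that $F$ is closed. Let $A_n$ be the set of samples for which some $\varepsilon_n$-optimal configuration lies in $F$. We may assume that its exponent $L$ is finite. The measures given by Lemma~\ref{lem:local} converge tamely to an atomless law $\nu$. Proposition~\ref{prop:limit} and Lemma~\ref{lem:price} then give $x=(S,\infty^{k-j})\in F$ with $S\in C_j(\nu)$ and $\Lambda_{j,k}(\nu)\le\gamma\le u$. So $I_\alpha(x)\le L$. This proves the upper bound with $I_\alpha$, and hence the full principle when $\alpha=\beta$.

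Now suppose that $\alpha<\beta$. Fix $S\in C_{k-1}(\mu)$ and put $x:=(S,\infty)$, so that $I_\alpha(x)<\infty$. We first show that
\begin{equation}\label{eq:gap}
I_\alpha(x)<I_\beta(x).
\end{equation}
If $\beta=\infty$, then $I_\beta(x)=\infty$. Otherwise, take a minimizing sequence $\nu_m$ for $I_\beta(x)$. We may assume that it converges tamely to an atomless law $\nu$. For any $z\in\supp(\nu)\setminus S$,
\[
\Lambda_{k-1,k}(\nu_m)\ge G(S\cup\{z\},\nu_m)-G(S,\nu_m)\to G(S\cup\{z\},\nu)-G(S,\nu)=:\delta>0 .
\]
Hence $I_\alpha(x)\le I_\beta(x)-(\beta-\alpha)\delta$, which proves \eqref{eq:gap}.

Next we show that every open neighborhood $U$ of $x$ satisfies
\begin{equation}\label{eq:single}
\limsup_{n\to\infty}\frac1n\log\P(S_n\in U)\ge-I_\alpha(x).
\end{equation}
Let $L>I_\alpha(x)$. By Lemma~\ref{lem:isolate}, there are a law $\rho$ with bounded support and numbers $a>\alpha$ and $\tau>M_k(\rho)-M_{k-1}(\rho)$ such that $H(\rho|\mu)+a\tau<L$ and $(S',\infty)\in U$ for all $S'\in C_{k-1}(\rho)$. Consider the shells
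\[
K_n:=\{y:\tau n\le|y|^p<\tau(n+1)\}.
\]
Since $\int e^{a|y|^p}\diff\mu=\infty$, we have $\mu(K_n)\ge n^{-2}e^{-a\tau n}$ for infinitely many $n$. Restrict to these $n$, and put $Q_n:=\rho^{\otimes(n-1)}\otimes\mu(\cdot\mid K_n)$. Then $\limsup_n\frac1nH(Q_n|\mu^{\otimes n})<L$.

Realize the laws $Q_n$ on one probability space, using a single sample sequence from $\rho$. Almost surely, the empirical measures $\nu_n$ converge weakly to $\rho$, and $e(\nu_n)\to e(\rho)+\tau$. Placing one center on the last sample shows that $\liminf_nM_k(\nu_n)\ge M_{k-1}(\rho)+\tau$. Along any subsequence, Proposition~\ref{prop:limit} and Lemma~\ref{lem:price} therefore give
\[
M_j(\rho)+\gamma\ge M_{k-1}(\rho)+\tau,\qquad\gamma\le\tau .
\]
This excludes $j<k-1$, and the choice of $\tau$ excludes $j=k$. So the limit of $S_n$ lies in $U$. It follows that $Q_n(S_n\in U)\to1$, and \eqref{eq:change} gives \eqref{eq:single}.

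By \eqref{eq:gap} and lower semicontinuity, $x$ has a closed neighborhood $F$ with $\inf_FI_\beta>I_\alpha(x)$. By \eqref{eq:single}, the bound \eqref{eq:upper} fails for this $F$.
\end{proof}

When $\alpha<\beta$, we do not claim that empirical $k$-means satisfies a large deviations principle with some other rate function.

\subsection{Exponential consistency and heavy tails}

In this subsection, $2\le k\le\#\supp(\mu)$ and $\Delta:=M_k(\mu)-M_{k-1}(\mu)>0$.

\begin{lemma}\label{lem:outlier}
For all $\varepsilon,\eta>0$, empirical $k$-means satisfies
\[
\P(\err_\mu(S_n)\ge\varepsilon)\ge(1-o(1))\,n\,\mu\big(|y|^p>n(\Delta+\eta)\big).
\]
\end{lemma}

\begin{proof}
Since $C_k(\mu)$ is compact, all configurations with error less than $\varepsilon$ lie in some ball $B(o,R)$. Let $\mu_{n,i}$ be the empirical measure of the $n-1$ samples other than $Y_i$. Let $E_i$ be the event that
\[
|Y_i|^p>n(\Delta+\eta),\quad\max_{l\ne i}|Y_l|^p\le n\Delta,\quad M_k(\mu_{n,i})-M_{k-1}(\mu_{n,i})\le\Delta+\frac\eta2 .
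\]
These $n$ events are disjoint. The last two conditions are independent of the first. They hold with probability tending to one, by $e(\mu)<\infty$ and Corollary~\ref{cor:cts}(i).

On $E_i$, consider the configuration consisting of $Y_i$ and an element of $C_{k-1}(\mu_{n,i})$. Its empirical loss is smaller than that of any configuration in $B(o,R)$ by at least
\[
\frac{(|Y_i|-R)^p}{n}-\Delta-\frac\eta2\ge\frac\eta2-o(1).
\]
This exceeds $\varepsilon_n$ for large $n$, so $\err_\mu(S_n)\ge\varepsilon$ on $E_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
(a) If empirical $k$-means is exponentially consistent, then Lemma~\ref{lem:outlier} shows that $|Y_1|^p$ has an exponential tail, so $\alpha>0$. Conversely, let $\alpha>0$, and let $A_n$ be the event that some $\varepsilon_n$-optimal configuration has error at least $\varepsilon$. If its exponent were $L=0$, then Lemma~\ref{lem:local} would give samples in $A_n$ with $\nu_n\to\mu$ and $e(\nu_n)\to e(\mu)$. This contradicts Corollary~\ref{cor:cts}(i).

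(b) Let $\beta>0$. If the sieve were not exponentially consistent, then Lemma~\ref{lem:sieve} would give laws with $H(\nu_n|\mu)\to0$ and asymptotically optimal configurations whose error stays away from zero. This contradicts Corollary~\ref{cor:cts}(ii).

Now let $\beta=0$. Choose $R$ such that all elements of $C_k(\mu)$ lie in $B(o,R-2)$. By \eqref{eq:C} and \eqref{eq:DV}, there is $K\in(0,\infty)$ such that $G(T,\rho)\le K$ whenever $H(\rho|\mu)\le1$ and $T\in\X^{(k)}$ lies in $B(o,R)$. Apply Lemma~\ref{lem:group} with $\tau>K$, and put
\[
\rho_m:=(1-w_m)\,\mu(\cdot\mid B(o,m))+w_m\pi_m .
\]
Then $H(\rho_m|\mu)\to0$ and $G(\{o,z_m\},\rho_m)\ge\tau$. For large $m$, the support of $\rho_m$ is bounded and has at least $k$ points, and every element of $C_k(\rho_m)$ has a center outside $B(o,R)$. Any consistent procedure therefore has $\rho_m^{\otimes n}(\err_\mu(S_n)\ge1)\to1$ as $n\to\infty$. By \eqref{eq:change},
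\[
\liminf_{n\to\infty}\frac1n\log\P(\err_\mu(S_n)\ge1)\ge-H(\rho_m|\mu).
\]
Let $m\to\infty$.
\end{proof}

\begin{remark}
The proof of (a) applies to any statistic which is continuous at $\mu$ in the $p$-Wasserstein topology. By \cite[Proposition~5]{Jaffe}, the number of clusters chosen by the elbow method is such a statistic if $\mu$ has infinite support and a unique elbow. For such $\mu$ with $\alpha>0$, elbow-method $k$-means is therefore exponentially consistent.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Fix $0<\eta<\Delta$. We claim that $\mu$ has a weak neighborhood $N$ such that, for large $n$, the conditions $\bar\mu_n\in N$ and $e(\bar\mu_n)\le e(\mu)+\Delta-\eta$ imply $\err_\mu(S_n)<\varepsilon$. Otherwise there is a sequence of counterexamples whose empirical measures converge tamely to $\mu$. In Proposition~\ref{prop:limit} we must then have $j<k$, so
\[
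\gamma\ge\Lambda_{j,k}(\mu)\ge M_k(\mu)-M_j(\mu)\ge\Delta .
\]
But Lemma~\ref{lem:price} gives $\gamma\le\Delta-\eta$. This proves the claim.

By Sanov's theorem, $\P(\bar\mu_n\notin N)$ is exponentially small. For independent copies $\xi_i$ of a nonnegative variable whose tail is regularly varying with index less than $-1$, the one-big-jump theorem states that $\P(\sum_{i\le n}(\xi_i-\E\xi_i)>nt)\sim n\P(\xi_1>nt)$ for each $t>0$; see \cite{DDS}. Taking $\xi_i=|Y_i|^p$ gives
\[
\P(\err_\mu(S_n)\ge\varepsilon)\le(1+o(1))\,n\,\mu\big(|y|^p>n(\Delta-\eta)\big).
\]
Combine this with Lemma~\ref{lem:outlier}, and let $\eta\to0$ using regular variation.
\end{proof}

\subsection{Examples}

\begin{proposition}\label{prop:equal}
We have $\alpha=\beta$ in each of the following cases.
\begin{enumerate}
\item[(i)] For every $\delta>0$, the ball $B(o,R)$ can be covered by $\exp(o(R^p))$ balls of radius $\delta R$ as $R\to\infty$.
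\item[(ii)] $p=2$, and $\mu$ is a centered Gaussian measure on a separable Banach space.
\end{enumerate}
\end{proposition}

Condition (i) holds in finite-dimensional normed spaces. By the Bishop--Gromov inequality, it holds on complete manifolds of nonnegative Ricci curvature, and under any lower Ricci bound if $p>1$.

\begin{proof}
(i) Let $0<a<\beta$ and $0<\delta<1$. On the intersection of the shell $\{R-1\le|y|<R\}$ with a ball $B(z,\delta R)$, we have $g_z\ge(R-1)^p-\delta^pR^p$. By Markov's inequality and a union bound, the shell has measure at most $\exp(-a(1-\delta^p)R^p+o(R^p))$. Hence $\alpha\ge a(1-\delta^p)$. Let $\delta\downarrow0$ and $a\uparrow\beta$.

(ii) Take $o=0$. Let $\sigma$ be the supremum of $|h|$ over the unit ball of the Cameron--Martin space. Then $\alpha=1/(2\sigma^2)$; see \cite[Section~3.1]{LT}. For $h\ne0$ in that unit ball, the Cameron--Martin formula and Jensen's inequality give $\mu(B(th,1))\ge e^{-t^2/2}\mu(B(0,1))$. For large $t$, therefore,
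\[
\int e^{ag_{th}}\diff\mu\ge\mu(B(0,1))\exp\Big(a(t|h|-1)^2-a-\frac{t^2}2\Big).
\]
This is unbounded if $a>1/(2|h|^2)$. Hence $\beta\le1/(2\sigma^2)$.
\end{proof}

\begin{example}[Gaussian $2$-means]
Let $\mu$ be the standard Gaussian law on $\R^q$, and let $p=k=2$, so that $\alpha=\beta=1/2$. Since $I_{1/2}$ has compact sublevel sets, the exponent $c(\varepsilon)$ increases, as $\varepsilon\to\infty$, to
\[
\kappa_q:=\inf_\nu\Big\{H(\nu|\mu)+\tfrac12\big(M_2(\nu)-M_1(\nu)\big)\Big\}.
\]
We claim that
\[
\frac{q}{\pi(q+1)}\le\kappa_q\le\frac1\pi .
\]
For the upper bound, take $\nu=\mu$ and use the classical value $M_2(\mu)-M_1(\mu)=2/\pi$.

For the lower bound, let $Y\sim\nu$ and $h:=H(\nu|\mu)<\infty$. Some coordinate $Y^{(i)}$ has relative entropy at most $h/q$. By Talagrand's transport inequality $W_2^2\le2H$ \cite{Talagrand}, it can be coupled with a standard normal variable $Z$ so that $\E(Y^{(i)}-Z)^2\le2h/q$. Put $J:=\operatorname{sign}(Z)$, and use the two values of $\E[Y\mid J]$ as centers. This gives
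\[
M_2(\nu)-M_1(\nu)\ge\E\big|\E[Y\mid J]-\E Y\big|^2\ge\big(\E[Y^{(i)}J]\big)^2\ge\Big(\big(\sqrt{2/\pi}-\sqrt{2h/q}\big)^+\Big)^2 .
\]
The minimum of $h+((\pi^{-1/2}-\sqrt{h/q})^+)^2$ over $h\ge0$ is $q/(\pi(q+1))$, which proves the claim.

Thus every consistent $2$-means procedure makes an error of any prescribed size on Gaussian data with probability at least $e^{-n/\pi-o(n)}$. The constant $1/\pi$ cannot be lowered uniformly in the dimension.
\end{example}

\begin{example}[A polynomial--exponential gap]
Let $\X$ be an infinite-dimensional separable Hilbert space, and let $p=2$ and $k\ge2$. Take orthonormal vectors $u_{m,i}$ for $m\ge1$ and $1\le i\le\lceil e^{m^3}\rceil$. Choose $m$ with probability $p_m$ proportional to $m^{-4}$, choose $i$ uniformly, and put $\xi:=mu_{m,i}$. Let $\mu$ be the law of $\xi+Z$, where $Z$ is an independent centered Gaussian vector of full support. Then $\mu$ is atomless and has full support, and $\mu(|y|^2>t)\sim ct^{-3/2}$ for some $c>0$. By Theorem~\ref{thm:heavy}, empirical $k$-means makes an error of any given size with probability asymptotic to $c\Delta^{-3/2}n^{-1/2}$.

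On the other hand, for each $\theta$ and $m$, at most $m^2|\theta|^2$ indices $i$ satisfy $m\langle\theta,u_{m,i}\rangle>1$. Hence
\[
\E e^{\langle\theta,\xi\rangle}\le e+\sum_mp_m\,m^2|\theta|^2e^{m|\theta|-m^3}\le e+\E|\xi|^2\,|\theta|^2e^{|\theta|^{3/2}} .
\]
By \eqref{eq:hilbert}, $\beta=1/(2\lambda)$, where $\lambda$ is the largest eigenvalue of the covariance of $Z$. So sieved $k$-means is exponentially consistent at $\mu$, with the optimal rate function $I_{1/(2\lambda)}$.
\end{example}

\end{document}
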